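# A short proof of proper learnability for functions of k terms under smooth distributions

Claude

*Autonomous unpublished manuscript*

**Summary:** Sakai, Takimoto and Maruoka proved that, for constant $k$, Boolean functions of $k$ terms are properly learnable in polynomial time under smooth distributions. We give a short, self-contained proof. Start with the right outer function and with terms that contain every literal. Whenever the hypothesis errs, fixing at most $k$ variables turns its set of errors with a given label into a single subcube. If the error is large, this subcube can be read off from a sample, and it tells us which literals to delete from one term. After at most $k2^{k-1}$ such steps the hypothesis is accurate. The argument also gives a smaller time bound, and shows that the learner can keep the outer function of the target.

## 1 Introduction

A function of $k$ terms has the form $g(t_1,\ldots,t_k)$, where $g$ is any Boolean function of $k$ variables and each $t_i$ is a conjunction of literals. In Valiant's distribution-free model [9], Blum and Singh [4] learned these functions, for constant $k$, with general DNF formulas as hypotheses. They also proved that learning becomes NP-hard if the hypothesis must have the form $g(u_1,\ldots,u_k)$, for each symmetric $g$ apart from AND, NAND and the constants. Restricting the distribution helps. For $k$-term DNF under $q$-bounded distributions, see Flammini, Marchetti-Spaccamela and Kučera [5] and Liśkiewicz, Lutter and Reischuk [6]. Sakai, Takimoto and Maruoka [7, 8] proved that the whole class is properly learnable under smooth distributions.

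We know of no proof of their theorem other than their own. Our comparisons refer to the extended abstract [7], since we have not consulted the full text of the journal version [8]. The proof in [7] selects a set of significant values of $(t_1,\ldots,t_k)$ and splits it into layers on which $g$ alternates. From the layers it builds a substitute outer function, an exclusive OR of monotone functions, together with substitute terms. It proves that these approximate the target, and then recovers them by induction over the layers.

The proof below needs no significant set, layers or substitutes. We look at the errors of the current hypothesis, and one extremal choice among them (Lemma 2) gives a correction that can be found from examples. Counting the corrections finishes the argument. As $g$ is never changed, we also obtain proper learning for each fixed $g$, including the cases that are NP-hard in [4].

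Several ingredients are borrowed. From [7] we take the device of trying every restriction by at most $k$ literals, collecting the literals common to the surviving examples, and discarding those due to the restriction. The final test of a list of candidates is also as in [7]. Starting with all literals and deleting some is Valiant's method for conjunctions [9]. Shrinking overly specific terms by intersection is familiar from the Horn clause learner of Angluin, Frazier and Pitt [1]. Our contribution is to apply the restriction device to the error set, and to bound the number of resulting corrections in terms of $k$ alone.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$, and let $Y$ be the set of the $2n$ literals over $x_1,\ldots,x_n$. We identify a *term* with its set of literals, so $\cup$, $\cap$ and $\subseteq$ between terms always refer to sets of literals. The set of vectors satisfying a term $t$ is written $[t]$. Thus $[s\cup t]=[s]\cap[t]$, the empty term is TRUE, and $Y$ is FALSE. A term is satisfiable exactly when it contains no complementary pair.

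Fix $k\ge1$. Constants in $O(\cdot)$ depend only on $k$. Let $\mathcal F_k$ be the set of all functions $\Sigma^k\to\Sigma$. For $g\in\mathcal F_k$ and a tuple of terms $T=(t_1,\ldots,t_k)$, write $g\circ T$ for the function $v\mapsto g(t_1(v),\ldots,t_k(v))$. For nonempty $G\subseteq\mathcal F_k$, let $\mathcal C_G$ be the class of all $g\circ T$ with $g\in G$. The choice $G=\mathcal F_k$ gives the class $\mathcal F_{k\text{-term}}$ of all functions of $k$ terms.

The learning model is that of [7].

**Definition 1** *Let $0<p\le1$. A distribution $D$ on $\Sigma^n$ is $p$-smooth if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in one coordinate.*

Such a distribution gives every vector positive probability. For a target $f$ and each $b\in\Sigma$, the learner has an oracle returning independent examples from $D^b$, which is $D$ conditioned on $f=b$. The two oracles presuppose that $f$ is not constant.

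**Definition 2** *A function $h$ $\varepsilon$-approximates $f$ if $D^b(\{v\mid h(v)\ne b\})<\varepsilon$ for both $b\in\Sigma$. A class $\mathcal C$ is properly learnable under $p$-smooth distributions if some algorithm does the following for all targets $f\in\mathcal C$, all $p$-smooth $D$ and all $\varepsilon,\delta\in(0,1)$. Given $n,\varepsilon,\delta$ and the two oracles, it runs in time polynomial in $n,1/\varepsilon,1/\delta$ and returns a member of $\mathcal C$, which $\varepsilon$-approximates $f$ with probability at least $1-\delta$.*

As in [7], the algorithm may depend on $k$ and on $p$, or on a lower bound for $p$. We use the following standard property of smooth distributions (cf. [3, 7]).

**Lemma 1** *If $D$ is $p$-smooth and the term $s\cup q$ is satisfiable, then $D([s\cup q])\ge(p/2)^{|q|}D([s])$.*

**Proof:** By induction it suffices to add one literal $y$ whose variable does not occur in $s$. Flipping that variable is a bijection between $[s\cup\{y\}]$ and $[s\cup\{\neg y\}]$. Hence $D([s])\le(1+1/p)D([s\cup\{y\}])\le(2/p)D([s\cup\{y\}])$. □

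The only result we quote without proof is the Chernoff bound [2]: if $X$ is binomial with mean $\mu$ and $0\le\eta\le1$, then
$$\Pr[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3},\qquad \Pr[X\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}.$$

## 3 Learning algorithm

Fix a $p$-smooth distribution $D$ and a target $f=g\circ T$, where $g\in G$ and $T=(t_1,\ldots,t_k)$.

Partition $Y$ into *blocks*, putting two literals in the same block when they belong to exactly the same terms $t_i$. There are at most $2^k$ blocks. Each $t_i$ is a union of blocks, and at most $2^{k-1}$ blocks lie outside it. Call a tuple $U=(u_1,\ldots,u_k)$ *admissible* if each $u_i$ is a union of blocks containing $t_i$. For instance, $(Y,\ldots,Y)$ is admissible. Blocks are used only in the analysis.

The next lemma is the heart of the proof. It finds a term $s$ that can be used to shrink some $u_i$, and that becomes visible in the error set after a short restriction $r$.

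**Lemma 2** *Let $U$ be admissible, let $b\in\Sigma$, and suppose that*
$$E=\{v\in\Sigma^n\mid f(v)=b,\ (g\circ U)(v)\ne b\}$$
*is nonempty. Then there are a union of blocks $s$, an index $i$, and a term $r$ with $|r|\le k$ such that*

*(a) $D([s])\ge 3^{-k}D(E)$;*

*(b) $t_i\subseteq s$ and $u_i\not\subseteq s$;*

*(c) $E\cap[r]=[s\cup r]\ne\emptyset$.*

**Proof:** For $v\in\Sigma^n$, let $s_v$ be the union of those among the $2k$ terms $t_1,u_1,\ldots,t_k,u_k$ that $v$ satisfies. It is a union of blocks, and $v\in[s_v]$. **Choose $a\in E$ maximizing $D([s_a])$**, and put $s=s_a$.

(a) For each $j$, a vector satisfies both of $t_j$ and $u_j$, only $t_j$, or neither. So there are at most $3^k$ distinct sets $[s_v]$ with $v\in E$. They cover $E$, and $[s]$ is the heaviest of them.

(b) Since $g\circ T$ and $g\circ U$ differ at $a$, we have $t_i(a)\ne u_i(a)$ for some $i$. As $t_i\subseteq u_i$, this means $t_i(a)=1$ and $u_i(a)=0$. The first equality gives $t_i\subseteq s$. The second gives $u_i\not\subseteq s$, because $a$ satisfies $s$.

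(c) For each $j$ with $u_j(a)=0$, choose a literal $y_j\in u_j$ that is false at $a$, taking it from $t_j$ if $t_j(a)=0$. Let $r$ consist of the literals $\neg y_j$. Then $|r|\le k$ and $a\in[s\cup r]$. Moreover, any of the $2k$ terms that is false at $a$ is false throughout $[r]$. Hence $s_v\subseteq s$ for every $v\in[r]$.

Let $v\in[r]$. If $v\in[s]$, then all $2k$ terms have the same values at $v$ as at $a$, so $v\in E$. If $v\notin[s]$, then $[s_v]$ contains both $[s]$ and the additional point $v$. Thus $D([s_v])>D([s])$, and $v\notin E$ by the choice of $a$. □

By (b), replacing $u_i$ with $u_i\cap s$ keeps $U$ admissible and deletes at least one block outside $t_i$. This can be done at most
$$K=k2^{k-1}$$
times. By (c), the literals true throughout $E\cap[r]$ are exactly those of $s\cup r$, and (a) will let us find them from a sample. The learner does not know $g$, $b$, $i$, $r$ or the surplus $\rho=r\setminus s$, so it tries all $O(n^k)$ possibilities.

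The resulting algorithm is shown in Figure 1. Its parameters are
$$\beta=\frac{\varepsilon}{2\cdot3^k}\Big(\frac p2\Big)^{k+1},\qquad N=2^{2^k}(2n+1)^{k+1},\qquad m=\Big\lceil\frac1\beta\ln\frac{4N}\delta\Big\rceil .$$

---

**Algorithm** SHRINK$(n,\varepsilon,\delta)$

1. For each $b\in\Sigma$, draw a sample $S^b$ of $m$ examples from $D^b$.
2. Start a list $\mathcal H$ with the pairs $(g',(Y,\ldots,Y))$ for $g'\in G$.
3. Perform $K$ rounds. In a round, take every pair $(g',U)$ that is in $\mathcal H$ when the round begins, every $b\in\Sigma$, every index $i$, every term $r$ with $|r|\le k$, and every $\rho\subseteq r$, and do the following.
   - Let $V=\{v\in S^b\cap[r]\mid (g'\circ U)(v)\ne b\}$.
   - Let $c=\{y\in Y\mid y(v)=1\text{ for all }v\in V\}$.
   - Append $(g',U')$ to $\mathcal H$, where $U'$ is $U$ with $u_i$ replaced by $u_i\cap(c\setminus\rho)$.
4. Draw $m'=\lceil(32/\varepsilon)\ln(4|\mathcal H|/\delta)\rceil$ fresh examples from each oracle. Output the first $g'\circ U$, with $(g',U)\in\mathcal H$, that makes fewer than $3\varepsilon m'/4$ errors on each of the two fresh samples. If there is none, output the first hypothesis of the list.

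Figure 1: Algorithm SHRINK

---

## 4 Correctness

Every hypothesis in $\mathcal H$ belongs to $\mathcal C_G$. We check that one of them is accurate, that the last step selects an accurate one, and that the list is short.

**Lemma 3** *With probability at least $1-\delta/2$, the final list $\mathcal H$ contains a pair $(g,U)$ such that $g\circ U$ $\varepsilon/2$-approximates $f$.*

**Proof:** There are at most $N$ sets $[s\cup q]$ in which $s$ is a union of blocks and $|q|\le k+1$. This family does not depend on the samples. A set of $D^b$-probability at least $\beta$ is missed by $S^b$ with probability at most $e^{-\beta m}\le\delta/(4N)$. So the following holds with probability at least $1-\delta/2$:

> $(*)$ For both $b\in\Sigma$, the sample $S^b$ meets every set of this family whose $D^b$-probability is at least $\beta$.

Assume $(*)$. Let $U$ be admissible, and suppose that $g\circ U$ does not $\varepsilon/2$-approximate $f$. For some $b$, the set $E$ of Lemma 2 then has $D^b(E)\ge\varepsilon/2$. Take $s,i,r$ from that lemma, and consider Step 3 for the pair $(g,U)$ with these $b,i,r$ and with $\rho=r\setminus s$. By (c),
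$$V=S^b\cap E\cap[r]=S^b\cap[s\cup r].$$

We claim that $c=s\cup r$. Certainly $s\cup r\subseteq c$. Conversely, let $y\notin s\cup r$ be a literal. Then $Q=[s\cup r\cup\{\neg y\}]$ is a nonempty subset of $E$, by (c). Since $Q\subseteq E\subseteq f^{-1}(b)$, Lemma 1 and (a) give
$$D^b(Q)=\frac{D(Q)}{D(E)}\,D^b(E)\ge\Big(\frac p2\Big)^{k+1}3^{-k}\cdot\frac\varepsilon2=\beta .$$
By $(*)$, some example of $S^b$ lies in $Q$. It belongs to $V$ and falsifies $y$, so $y\notin c$. This proves the claim.

Thus $c\setminus\rho=s$, and Step 3 replaces $u_i$ by $u_i\cap s$. By (b), the new tuple is admissible, and the quantity
$$\sum_{j=1}^k(\text{number of blocks in }u_j\setminus t_j)$$
has strictly decreased. This quantity is a nonnegative integer, and it is at most $K$ for $(Y,\ldots,Y)$. So, starting from that tuple, at most $K$ such steps lead to a tuple $U$ for which $g\circ U$ $\varepsilon/2$-approximates $f$. By induction, the pair reached after $l\le K$ steps is in $\mathcal H$ after round $l$. □

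**Lemma 4** *Suppose that some hypothesis in $\mathcal H$ $\varepsilon/2$-approximates $f$. Then, with probability at least $1-\delta/2$ over the fresh examples, the output $\varepsilon$-approximates $f$.*

**Proof:** Fix a hypothesis in $\mathcal H$ and $b\in\Sigma$. Let $\theta$ be its error probability under $D^b$, and let $X$ count its errors on the fresh sample from $D^b$. The Chernoff bound, with the monotonicity of binomial tails in $\theta$, gives
$$\Pr[X\ge3\varepsilon m'/4]\le e^{-\varepsilon m'/24}\ \text{ if }\theta\le\varepsilon/2,\qquad \Pr[X<3\varepsilon m'/4]\le e^{-\varepsilon m'/32}\ \text{ if }\theta\ge\varepsilon .$$
Over all hypotheses and both $b$, these events have total probability at most $2|\mathcal H|e^{-\varepsilon m'/32}\le\delta/2$. If none occurs, every $\varepsilon/2$-approximation in the list passes the test, and every hypothesis that passes is an $\varepsilon$-approximation. □

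**Lemma 5** *SHRINK draws $O(\varepsilon^{-1}p^{-(k+1)}\ln(2n/\delta))$ examples, and its running time is*
$$O\!\left(\frac{n^{k^22^{k-1}+1}}{\varepsilon p^{k+1}}\ln\frac{2n}\delta\right).$$

**Proof:** There are at most $k2^{k+1}(2n+1)^k$ choices of $(b,i,r,\rho)$, so each round multiplies the length of $\mathcal H$ by $O(n^k)$. The final length, with repetitions, is therefore $O(n^{kK})$. This gives the stated bound on the number $2(m+m')$ of examples. Each entry takes time $O(nm)$ to construct and $O(nm')$ to test. □

For comparison, the time bound in [7] has exponent $2^{k+4}k^3$ in place of $k^22^{k-1}+1$, with the same dependence on $\varepsilon$, $p$ and $\delta$.

Lemmas 3, 4 and 5 together prove the following theorem. Its case $G=\mathcal F_k$ is Theorem 1 of [7], and its case $G=\{g\}$ is proper learning with a prescribed outer function.

**Theorem 1** *Let $k$ be constant and let $p\ge1/\mathrm{poly}(n)$. For every nonempty $G\subseteq\mathcal F_k$, the class $\mathcal C_G$ is properly learnable under $p$-smooth distributions. In particular, so is $\mathcal F_{k\text{-term}}$.*
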